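# Softmax Attention Generalizes In Context to the Span of Its Training Tasks: A Guarantee for All Near-Optimal Weights

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Whether in-context learning (ICL) extends to tasks unseen in pre-training is disputed. Garg et al. [3] and Zhang et al. [4] found that Transformers tolerate shifts in the regression weights, while Goddard et al. [5] observed that this depends on the diversity of the training tasks. Kwon et al. [1] gave a geometric explanation: the optimal single-layer *linear* attention model, trained on a union of subspaces, generalizes to their whole span. Their proof, like that of the follow-up [2], is for linear attention, where the optimal weights have a closed form. For softmax Transformers both papers give only experiments.

This work proves generalization to the span for a *softmax* attention layer with any fixed number of heads, when the labels are noisy. The result holds for every near-optimal choice of weights, with no norm bound, block structure or assumption on the optimizer. The training subspaces may have arbitrary dimensions, angles and mixture weights. The result does not follow from the known linearization of softmax attention on long prompts [6, 7], which holds the weights fixed as the prompt grows. Indeed, we construct five-head layers whose training risk tends to the noise level while their risk inside the span diverges. We show that the speed of convergence separates the two cases: for all weights, the excess risk on typical test prompts is at most $n^{o(1)}$ times the excess training risk, where $n$ is the prompt length.

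## 2 Problem Setup and Theoretical Results

**Problem Setup.** We use the data model of [1]. Given a task vector $w\in\mathbb R^d$, a prompt consists of independent tokens

$$z_i=(x_i,y_i),\qquad y_i=w^\top x_i+\eta_i,\qquad x_i\sim\mathcal N(0,I_d),\quad \eta_i\sim\mathcal N(0,\sigma^2),\tag{1}$$

and a query $x$ whose label $y$ follows the same rule. A layer with $H$ softmax heads and a residual connection predicts

$$g(x,Z)=u^\top x+\sum_{h=1}^H\frac{\sum_i \exp(z_i^\top B_hx)\,v_h^\top z_i}{\sum_i \exp(z_i^\top B_hx)}.\tag{2}$$

The weights $u\in\mathbb R^d$, $v_h\in\mathbb R^{d+1}$ and $B_h\in\mathbb R^{(d+1)\times d}$ are unrestricted. Training prompts have $n$ tokens and $w\sim\pi_{\rm train}$. Test prompts have $m$ tokens and $w\sim\pi_{\rm test}$. We write the corresponding risks $\mathbb E(y-g)^2$ as $\sigma^2+\mathcal E_{\rm train}$ and $\sigma^2+\mathcal E_{\rm test}$.

We call weights *near-optimal* if their training risk is within $1/n$ of its infimum. Such weights always exist, and they include every global minimizer.

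To model a union of subspaces, take nonzero positive semidefinite matrices $\Sigma_1,\dots,\Sigma_K$, probabilities $\gamma_k>0$, and

$$\pi_{\rm train}=\sum_{k=1}^K\gamma_k\,\mathcal N(0,\Sigma_k+\epsilon I_d),\qquad \pi_{\rm test}=\mathcal N(0,\Sigma_t+\epsilon I_d).\tag{3}$$

Let $S$ be the sum of the ranges of the $\Sigma_k$. Theorem 1 of [1] concerns an equal mixture of $U_sU_s^\top$ and $U_{s,\perp}U_{s,\perp}^\top$, where $U_s,U_{s,\perp}$ are orthonormal bases of orthogonal $r$-dimensional subspaces. There $\Sigma_t=U_tU_t^\top$ with $U_t=U_s\cos\theta+U_{s,\perp}\sin\theta$. We call this the *two-subspace setting*.

**Main Results.** Our main theorem extends the conclusion of [1] to the model (2).

**Theorem 1 (Test Risk of Softmax Attention on the Span).** *Fix $H\ge1$, $\sigma>0$ and the distributions (3), with the range of $\Sigma_t$ contained in $S$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $n\le m\le \exp(n^c)$,*

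$$\limsup_{\epsilon\to0}\ \sup_{\text{near-optimal weights}}\ \mathbb E_{\rm test}\big[(y-g(x,Z))^2\big]\le\sigma^2+\exp\!\big(-c(\log n)^{1/3}\big).$$

*The constants depend on $\Sigma_t$ only through a bound on its norm. In the two-subspace setting, the test risk therefore tends to $\sigma^2$ uniformly in $\theta\in[0,\pi/2]$.*

Theorem 1 follows from Theorem 2 in Appendix B, an inequality valid for all weights and for general task distributions. For $\epsilon=0$ and $m$ polynomial in $n$, that inequality also gives excess risk $n^{-1+o(1)}$ outside an event of vanishing probability. Appendix E shows that $\dim S+2$ generic training tasks already suffice, and examines why the hypotheses are needed.

# Appendix

## A Background: Single-Layer Softmax Attention Model

Equation (2) is standard multi-head attention with the mask of [1], under which the query token $(x,0)$ attends only to the labeled tokens. The matrix $B_h$ merges the key and query matrices, and $v_h$ merges the value matrix with the prediction head.

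Put $D=d+1$ and $\Lambda_Z(q)=\log\sum_i e^{q^\top z_i}$. Then

$$g(x,Z)=u^\top x+\sum_h v_h^\top\nabla\Lambda_Z(B_hx).$$

Given $w$, the tokens are $\mathcal N(0,C_w)$, where

$$C_w=T_wT_w^\top=\begin{bmatrix}I_d&w\\ w^\top&|w|^2+\sigma^2\end{bmatrix},\qquad T_w=\begin{bmatrix}I_d&0\\ w^\top&\sigma\end{bmatrix}.$$

For fixed $q$, we have $\nabla\Lambda_Z(q)\to C_wq$ almost surely as the prompt grows [6, 7]. When $|q|\gg\sqrt{\log n}$, attention instead concentrates on a few extreme tokens, as in the frozen phase of the random energy model [14]. We call heads in these two regimes *soft* and *hard*.

## B Main Results

### B.1 A Vanishing Training Error Does Not Imply Generalization

Hard heads compute nonlinear functions of $w$. Such a function can vanish on a union of subspaces without vanishing on its span.

**Proposition 1 (Failure Inside the Span).** *Take the two-subspace setting with $\epsilon=0$, $\sigma>0$, $\theta\in(0,\pi/2)$ and $m=n$. For all large $n$, there is a five-head layer with*

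$$\mathcal E_{\rm train}\le C/\log n\qquad\text{and}\qquad\mathcal E_{\rm test}\ge c_\theta\log n,$$

*where $c_\theta>0$.*

Thus the ratio $\mathcal E_{\rm test}/\mathcal E_{\rm train}$ has no bound independent of $n$.

### B.2 Every Sufficiently Accurate Layer Generalizes to the Span

Let $P_S$ be the orthogonal projection onto a subspace $S$.

**Assumption 1.** For some $M\ge1$, we have $\mathbb E_{\rm train}|w|^2\le M$ and $\mathbb E_{\rm test}\,e^{|w|^2/M}\le2$. Moreover, every function $\Phi(w)=\phi_0+\phi_1^\top w+\phi_2|w|^2$ satisfies

$$\phi_0^2+|P_S\phi_1|^2+\phi_2^2\le M\,\mathbb E_{\rm train}\big[\Phi(w)^2\,\mathbf 1\{|w|\le M\}\big].\tag{4}$$

**Theorem 2 (Transfer Inequality for All Weights).** *Let $\sigma>0$ and $b=1/(24(H+1))$, and suppose Assumption 1 holds. There are $C,c,n_0>0$, depending only on $d,H,\sigma,M$, such that for all $m\ge n\ge n_0$ and all weights,*

$$\mathcal E_{\rm test}\le\Big[(\log m)^Ce^{C(\log n)^{1-b}}+n\,e^{-c(\log m)^{1/3}}\Big]\mathcal E_{\rm train}+C\big[1+n(\log n)^C\mathcal E_{\rm train}\big]\,\mathbb E_{\rm test}|w-P_Sw|^2.$$

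*The term $n\,e^{-c(\log m)^{1/3}}$ can be deleted if the left side is replaced by $\mathbb E_{\rm test}[(g-w^\top x)^2\mathbf 1_{\mathcal T}]$, where*

$$\mathcal T=\big\{\max(1,|x|)\,(1+|w|)\le(\log m)^{1/3}\big\}.$$

The idea is as follows. A Gaussian query can be rescaled at a cost of $n^{o(1)}$ in probability, and a suitable scale makes every head either clearly soft or clearly hard. The hard heads fluctuate almost as much as they contribute, so a small training risk makes their sum negligible. The soft heads produce a function of the form $\Phi(w)$, which (4) controls on all of $S$.

The main difficulty is cancellation, since individual heads can be arbitrarily large while their sum is small. We therefore measure each group of heads by a dual norm and bound that norm from both sides.

## C Discussion

Generalization to the span holds at every near-optimum of a softmax layer, so it does not depend on the linearity of the attention in [1].

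The result has limitations. The dimension and the number of heads are fixed, and the constants are not explicit. Our rate for the full mean squared error is slower than the $O(1/n)$ rate for linear attention in [1], which we nearly recover only on $\mathcal T$. Unlike [1], we require $\sigma>0$ and an upper limit on $m$, and we prove no lower bound outside the span. We also make no claim about deeper models.

## D Related Work

**Generalization to the Span.** The closest results are Theorems 1–3 of [1] and their counterpart for overlapping subspaces in [2]. They concern the exact minimizer of linear attention under Gaussian mixtures. The question and the data model studied here are theirs.

**Softmax Attention on Long Prompts.** The Gaussian linearization appears in [6], and in [8] for several heads with fixed weights. Boursier and Boyer [7] prove finite-prompt concentration with weight-dependent constants and apply it along bounded gradient-flow trajectories. Our Lemma 1 is an estimate of this kind. Chen et al. [9] and He et al. [10] study training dynamics and in-distribution optimality within structured families of multi-head weights.

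**Other Guarantees under Shift.** Yang et al. [11] allow task shifts after gradient training on isotropic tasks. Deng et al. [12] study shifts of a finite set of input features. Kalavasis et al. [13] prove transfer inequalities for low-degree polynomials and apply them to linear attention. Theorem 2 has a similar form, but our predictor is not polynomial and the two task distributions may be mutually singular.

**Techniques.** Lemma 4 is a Cramér–Rao type argument. Lemma 5 combines a Whitney-type decomposition, Kergin interpolation [15, 16], and the classical Fourier representation of functions by ridge functions, as used in [17].

## E Additional Results

### E.1 Finitely Many Training Tasks

**Corollary 1.** *Let $\pi_{\rm train}$ be uniform on $\dim S+2$ points of $S$ that lie on no common sphere or affine hyperplane of $S$. Then the bound of Theorem 1 holds, without the limit in $\epsilon$, for every sub-Gaussian $\pi_{\rm test}$ supported on $S$.*

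### E.2 The Role of the Hypotheses

The proof of Theorem 1 uses near-optimality only through the bound $\mathcal E_{\rm train}\le(\log n)^C/n$. This bound stops being sufficient when the hypotheses are relaxed.

**Proposition 2.** *In each case below there is a model with $\mathcal E_{\rm train}\le(\log n)^C/n$ and the stated behavior. Cases (b)–(d) train in the two-subspace setting with $\epsilon=0$. Except in (c), take $m=n$.*

*(a) If $\pi_{\rm train}$ has bounded support on which some $\Phi$ as in (4) vanishes, the excess risk at a given task $w_*$ tends to $\Phi(w_*)^2$.*

*(b) If $\sigma=0$, the risk at a given task $w_*\in S$ is arbitrarily large.*

*(c) If $n$ is fixed, $\liminf_{m\to\infty}\mathcal E_{\rm test}$ is arbitrarily large.*

*(d) If four ReLU units may process the head outputs, $\mathcal E_{\rm test}$ stays bounded away from zero for each $\theta\in(0,\pi/2)$.*

## F Deferred Proofs

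Write $\ell=\log n$. Constants $C,c>0$ depend only on $d,H,\sigma,M$ and may change between lines. We always take $n$ large and $m\ge n$.

We write $\|\cdot\|_p$ for the $L^p$ norm over the tokens, $\operatorname{sd}$ for the standard deviation, and $\|P\|$ for the largest absolute coefficient of a polynomial. Two functions *match* at a point if their values and gradients agree there. In any dimension, $\chi$ is a smooth radial cutoff with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$.

We use two standard facts.

**Cumulants.** For $\alpha\ne0$, the derivative $\partial^\alpha\Lambda_Z(q)$ is a cumulant of the tokens under the softmax weights. It is a fixed polynomial in their moments, and it is bounded by $CR^{|\alpha|}$, where $R=1+\max_i|z_i|$. For $m$ standard Gaussian tokens, $\|R\|_p\le C_p\sqrt{\log m}$.

**Kergin interpolation [15, 16].** Let $p_0,\dots,p_k$ lie in a compact convex set $\Omega$, with repetitions allowed, and let $f\in C^k(\Omega)$. The polynomial

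$$P(p)=\sum_{j=0}^k\int_{\lambda_i\ge0,\ \sum\lambda_i\le1}D^jf\Big(p_0+\sum_{i=1}^j\lambda_i(p_i-p_0)\Big)[p-p_0,\dots,p-p_{j-1}]\,d\lambda$$

has degree at most $k$, equals $f$ at every $p_i$, and matches $f$ at every repeated point. If $\Omega$ lies in the ball of radius $L\ge1$, the formula gives $\|P\|\le CL^k\|f\|_{C^k(\Omega)}$.

### F.1 Supporting Results

A *head functional* is a map $\mu f=\sum_h v_h^\top\nabla f(q_h)$ with at most $H$ terms. We call the $q_h$ its *nodes*. For a random smooth function $f_Z$,

$$\|\mu f_Z\|_2=\sup_{\|Y\|_2\le1}\mu\big(\mathbb E[Yf_Z]\big).\tag{5}$$

This reduces bounds on $\|\mu f_Z\|_2$ to pointwise $L^2$ bounds on the derivatives of $f_Z$.

#### F.1.1 Soft Heads

Define $|\mu|_{\rm soft}=\max_{1\le|\alpha|\le2H}|\mu(q^\alpha)|$. Suppose the nodes lie in the ball of radius $L\ge1$. Interpolating $f-f(0)$ with each node doubled gives

$$|\mu f|\le CL^C\,|\mu|_{\rm soft}\max_{1\le|\alpha|\le2H}\ \sup_{|q|\le L}|\partial^\alpha f(q)|.\tag{6}$$

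**Lemma 1 (Concentration of Soft Heads).** *Let the nodes lie in the ball of radius $L\ge1$. For $m$ independent $\mathcal N(0,\Sigma)$ tokens,*

$$\Big\|\mu\Lambda_Z-\sum_hv_h^\top\Sigma q_h\Big\|_2\le\big((1+\|\Sigma\|)L\log m\big)^C\min\big\{1,\ m^{-1/2}e^{C\|\Sigma\|L^2}\big\}\,|\mu|_{\rm soft}.$$

*Proof.* By (5), (6) and the substitution $q\mapsto\Sigma^{1/2}q$, it suffices to show, for standard tokens and $1\le|\alpha|\le2H$, that

$$\big\|\partial^\alpha\big(\Lambda_Z(q)-|q|^2/2\big)\big\|_2\le(\log m)^C(1+|q|)\min\big\{1,\ m^{-1/2}e^{C|q|^2}\big\}.\tag{7}$$

The first bound in the minimum follows from the cumulant bound.

For the second, let $W_i=e^{q^\top z_i-|q|^2/2}$, with average $\overline W$. Let $M_\alpha=\mathbb E[W_1z_1^\alpha]$ and $\widehat M_\alpha=\sum_iW_iz_i^\alpha/\sum_iW_i$. Then

$$\widehat M_\alpha-M_\alpha=\frac1m\sum_iW_i(z_i^\alpha-M_\alpha)+(\widehat M_\alpha-M_\alpha)(1-\overline W).$$

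The first term and $1-\overline W$ are averages of independent centered variables. By the Marcinkiewicz–Zygmund inequality, their $L^8$ norms are at most $Cm^{-1/2}e^{C|q|^2}$. Also $|\widehat M_\alpha|+|M_\alpha|\le C(R+|q|)^{2H}$. Hölder's inequality gives

$$\|\widehat M_\alpha-M_\alpha\|_4\le(\log m)^Cm^{-1/2}e^{C|q|^2}.$$

The two derivatives in (7) are the same polynomial, evaluated at these two families of moments. A second use of Hölder's inequality proves (7). □

#### F.1.2 Hard Heads

On the half-space $\mathbb H=\{(a,\tau):a\in\mathbb R^d,\ \tau>0\}$, define

$$[F]=\sup_{\mathbb H}\max\Big\{\tau^{-1/2}|\partial_\tau F|,\ \max_{2\le|\alpha|\le2H}\tau^{|\alpha|-3/2}|\partial^\alpha F|\Big\},\qquad\|F\|_X=[F]+|F(0,1)|+|\nabla F(0,1)|.$$

For a linear functional $\nu$, put $\|\nu\|_*=\sup_{\|F\|_X\le1}|\nu F|$.

Call $\mu$ *hard* if its nodes have norm at least $\beta:=\ell^{1/2+2b}$. By pigeonhole, choose $\vartheta\in[c\ell^{-b},\ell^{-b}]$ such that no angle between two nodes lies in $(\vartheta,20\vartheta]$. Being within angle $\vartheta$ is then an equivalence relation on the nodes. Write $\mu=\sum_{j=1}^J\mu_j$ according to its classes, and let $u_j$ be the direction of one node of class $j$.

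For class $j$, use orthonormal coordinates with first axis $u_j$, and set

$$q=(1,a)/\tau,\qquad \widetilde f(a,\tau)=\tau f\big((1,a)/\tau\big).$$

Then $\mu_jf=\nu_j\widetilde f$, where $\nu_j$ combines values and first derivatives at no more than $H$ points. These points satisfy $|a|\le2\vartheta$ and $\tau\le2/\beta$. With these choices fixed, define

$$|\mu|_{\rm hard}=\sum_j\|\nu_j\|_*.$$

Let $\Gamma_j$ be the set of $q$ with $|a|\le4\vartheta$ and $0<\tau\le4/\beta$. We claim that

$$|\mu_jf|\le\ell^C\|\nu_j\|_*\max_{|\alpha|\le2H}\ \sup_{q\in\Gamma_j}|q|^{2H+1}|\partial^\alpha f(q)|.\tag{8}$$

Indeed, if the maximum is $1$, the chain rule gives $|\partial^\alpha\widetilde f|\le C\tau^{2H+2-2|\alpha|}\le C\tau^{2-|\alpha|}$ on this set. Hence $\chi(a/2\vartheta)\chi(\beta\tau/2)\widetilde f$ has $X$-norm at most $\ell^C$, and it matches $\widetilde f$ at the nodes.

**Lemma 2 (Upper Bound for Hard Heads).** *Let $\mu$ be hard. For $m$ independent $\mathcal N(0,\Sigma)$ tokens with $\|\Sigma\|,\|\Sigma^{-1}\|\le\kappa$,*

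$$\|\mu\Lambda_Z\|_2\le(\kappa\log m)^C|\mu|_{\rm hard}.$$

*Proof.* Fix a class. The value and gradient of $\widetilde\Lambda_Z$ at $(0,1)$ are at most $C(R+\log m)$. By (5), it remains to prove

$$\|\partial^\alpha\widetilde\Lambda_Z(a,\tau)\|_2\le(\kappa\log m)^C\tau^{3/2-|\alpha|}\tag{9}$$

for $\partial^\alpha=\partial_\tau$ and for $2\le|\alpha|\le2H$.

At the given point, let $i_*$ maximize the score $s_i=(1,a)^\top z_i$, and let $\delta$ be the gap between the two largest scores. Holding $i_*$ fixed, write

$$\widetilde\Lambda_Z=s_{i_*}+\tau\log N,\qquad N=1+\sum_{i\ne i_*}e^{-d_i},\qquad d_i=(s_{i_*}-s_i)/\tau.$$

The derivatives in (9) annihilate $s_{i_*}$. A derivative of $d_i$ of order $k\ge1$ is at most $C\tau^{-k}(d_i+R)$. A derivative of $N$ of that order is therefore at most

$$C\tau^{-k}\sum_{i\ne i_*}(d_i+R)^ke^{-d_i}.$$

This sum is at most $CR^kme^{-\delta/2\tau}$. Splitting it at $d_i=2\log m$ shows that it is also at most $C(R+\log m)^kN$. Put $I=\min\{1,me^{-\delta/2\tau}\}$. Since $\log N\le I\log m$, we obtain

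$$|\partial^\alpha\widetilde\Lambda_Z|\le C\tau^{1-|\alpha|}(R+\log m)^C I.\tag{10}$$

Next we show, for fixed $p\ge0$ and all $t>0$, that

$$\mathbb E[R^p\mathbf 1\{\delta\le t\}]\le(\kappa\log m)^{C_p}\,t.\tag{11}$$

We may assume $\sqrt\kappa\,t\le1$. Write $z_i=\xi_iv+z_i^\perp$, where the $\xi_i$ are the standardized scores, $|v|\le\sqrt\kappa$, and the $z_i^\perp$ are independent of the scores. The scores have standard deviation at least $\kappa^{-1/2}$.

Condition on $i_*$, on all $z_i^\perp$, and on the $\xi_i$ with $i\ne i_*$, whose maximum we call $\xi'$. Then $\xi_{i_*}$ is a standard normal variable conditioned to exceed $\xi'$. By the Mills ratio bound, it lies below $\xi'+\sqrt\kappa\,t$ with probability at most $C(1+|\xi'|)\sqrt\kappa\,t$. On that event,

$$R\le1+\sqrt\kappa\big(1+\max_{i\ne i_*}|\xi_i|\big)+\max_i|z_i^\perp|.$$

Taking expectations proves (11).

Finally, $I^2\le\sum_{k\ge0}e^{-k}\mathbf 1\{\delta\le\tau(2\log m+k+1)\}$. Thus (11) gives $\mathbb E[R^pI^2]\le(\kappa\log m)^{C_p}\tau$, and (10) implies (9). □

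**Lemma 3 (Lower Bound for Hard Heads).** *Let $\mu$ be hard. For $n$ standard Gaussian tokens,*

$$|\mu|_{\rm hard}\le e^{C\ell^{1-b}}\operatorname{sd}(\mu\Lambda_Z).$$

*Proof.* We plant two extreme tokens per class and apply Lemma 5, which is proved independently in Appendix F.5. Let $Q$ be the cube in that lemma. Choose a constant $r_0$ so that the ball of radius $r_0$ contains the unit neighborhood of $Q$. Put

$$R_0=\sqrt{2\ell}+\sqrt D,\qquad R_1=\sqrt{2\ell}+\ell^{1/2-b}.$$

**Changing the measure.** Define a law $\mathsf Q$ on prompts as follows. For each class, take the tokens $R_1u_j+\xi_j$ and $R_1u_j+\xi_j'$, with all $\xi_j,\xi_j'$ independent and uniform on the ball of radius $r_0$. Add $n-2J$ independent standard tokens conditioned on $|z|\le R_0$, and order all tokens uniformly at random.

The $J+1$ balls involved are disjoint, and a standard token has norm above $R_0$ with probability at most $1/n$. The density of $\mathsf Q$ with respect to the original law is therefore at most

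$$Cn^{-2J}\big(e^{(R_1+r_0)^2/2}\big)^{2J}\le e^{C\ell^{1-b}}.$$

Since a variance is the least mean squared distance to a constant, it suffices to prove $\operatorname{sd}_{\mathsf Q}(\mu\Lambda_Z)\ge c|\mu|_{\rm hard}$.

**Removing the other tokens.** Let $q\in\Gamma_j$. Both tokens of pair $j$ have score at least $|q|(R_1\cos4\vartheta-r_0)$. This exceeds every unplanted score by at least $|q|\ell^{1/2-b}/2$. The other planted scores are at most $|q|(R_1\cos16\vartheta+r_0)$, so the margin over them is at least $c|q|\ell^{1/2-2b}$.

Let $\Lambda_j$ be the log-partition function of pair $j$. Since $|q|\ell^{1/2-b}\ge\ell^{1+b}/4$,

$$\sum_{i\notin\text{pair }j}e^{q^\top z_i-\Lambda_j(q)}\le e^{-|q|}.$$

By the cumulant bound, $\Lambda_Z-\Lambda_j$ and its derivatives up to order $2H$ are at most $\ell^Ce^{-|q|}$ on $\Gamma_j$. Hence (8) gives $|\mu_j(\Lambda_Z-\Lambda_j)|=o(1)\|\nu_j\|_*$, uniformly in $\mu$ and in the prompt.

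**Analyzing one pair.** Up to a deterministic constant,

$$\mu_j\Lambda_j=V^\top\xi_j+\Psi(\xi_j'-\xi_j),$$

where $V$ is the sum of the $v_h$ in class $j$ and $\Psi(\Delta)=\mu_j\log(1+e^{q^\top\Delta})$. These are the quantities of Lemma 5 for $\nu_j$.

Let $\Psi_0$ be the mean of the right side. Restrict the variance integral to $|\xi_j|\le1$ and $\xi_j'-\xi_j\in Q$. On this product set the density is constant and the cross term integrates to zero. Therefore

$$\operatorname{Var}(\mu_j\Lambda_j)\ge c\big(|V|^2+\|\Psi-\Psi_0\|_{L^2(Q)}^2\big)\ge c\|\nu_j\|_*^2.$$

The pairs are independent, so these variances add. Together with the previous step, this proves the lemma. □

#### F.1.3 Soft and Hard Heads Together

**Lemma 4 (No Cancellation Between the Groups).** *Let $\mu=\mu'+\mu''$, where the nodes of $\mu'$ have norm at most $2\ell^{1/2-b}$ and $\mu''$ is hard. For $n$ standard tokens and $\rho\in[\ell^{-2},2/\ell]$, put $s=\operatorname{sd}(\mu\Lambda_Z)$ and $s_\rho=\operatorname{sd}(\mu\Lambda_{\rho Z})$. Then*

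$$|\mu'|_{\rm soft}\le\ell^C\big(\sqrt n\,s_\rho+|\mu''|_{\rm hard}\big),\qquad|\mu''|_{\rm hard}\le e^{C\ell^{1-b}}(s+s_\rho).$$

*Proof.* We correlate the output with the tokens near the origin, which hard heads almost ignore.

**The test variable.** Say that a collection of tokens satisfies $\mathcal G$ if all have norm at most $2\sqrt\ell$, and each of the $2D$ unit balls centered at $\pm3\sqrt D\,e_k$ contains at least $cn$ of them. For small $c$, the collection $Z'=(z_2,\dots,z_n)$ satisfies $\mathcal G$ with probability tending to one. In that case $e^{\Lambda_{Z'}(q)}\ge cn\,e^{2|q|}$ for all $q$. If $|z_1|\le1$, then $\mathbf 1_{\mathcal G}(Z)=\mathbf 1_{\mathcal G}(Z')$.

Let $P$ be a polynomial of degree at most $2H$ with $P(0)=0$, and let $\varphi$ be the standard Gaussian density. Set

$$\psi(z)=\frac{P(-\partial)[\chi(2z)]}{\varphi(z)},\qquad Y=\mathbf 1_{\mathcal G}(Z)\sum_i\psi(z_i),\qquad K(q)=\mathbb E[Y\Lambda_Z(q)].$$

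The function $\psi$ has mean zero and is supported in the unit ball. So $\mathbb EY=0$, $\|Y\|_2\le C\sqrt n\|P\|$, and

$$K(q)=n\,\mathbb E\big[\mathbf 1_{\mathcal G}(Z')\psi(z_1)\log(1+U)\big],\qquad U=e^{q^\top z_1-\Lambda_{Z'}(q)}.$$

On the support of this integrand, $U$ and its derivatives up to order $2H$ are at most $\ell^Ce^{-|q|}/n$. Integration by parts gives $n\,\mathbb E[\mathbf 1_{\mathcal G}(Z')\psi(z_1)U]=h(q)P(q)$, where

$$h(q)=n\,\mathbb E\big[\mathbf 1_{\mathcal G}(Z')e^{-\Lambda_{Z'}(q)}\big]\int\chi(2z)e^{q^\top z}dz.$$

Since $\log(1+U)-U$ vanishes to second order at $U=0$, for $|\alpha|\le2H$ we have

$$|\partial^\alpha K(q)|\le\ell^C\|P\|e^{-|q|},\qquad|\partial^\alpha(K-hP)(q)|\le\ell^C\|P\|/n.\tag{12}$$

**Bounding the soft part.** On the unit ball, $h$ and its derivatives up to order $2H$ are at most $\ell^C$. Also $h\ge c$ there, by Markov's inequality and $\mathbb Ee^{\Lambda_{Z'}(q)}\le ne^{1/2}$.

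Fix $1\le|\alpha|\le2H$. Take $P$ to be the Kergin interpolant of $q^\alpha/h(q)$ at $0$ and at the doubled points $\rho q_h$, where $q_h$ runs over the nodes of $\mu'$. These points lie in the unit ball. Hence $P(0)=0$, $\|P\|\le\ell^C$, and

$$\rho^{|\alpha|}\mu'(q^\alpha)=\mu'\big[(hP)(\rho\,\cdot)\big]=\mu\big[K(\rho\,\cdot)\big]-\mu''\big[K(\rho\,\cdot)\big]-\mu'\big[(K-hP)(\rho\,\cdot)\big].$$

We bound the three terms in absolute value.

- The first equals $\operatorname{Cov}(Y,\mu\Lambda_{\rho Z})$, so it is at most $\ell^C\sqrt n\,s_\rho$.
- The second is at most $\ell^C|\mu''|_{\rm hard}$, by (8), (12) and $\rho\ge\ell^{-2}$.
- The third is at most $\ell^C|\mu'|_{\rm soft}/n$, by (6) and (12).

Maximizing over $\alpha$ and absorbing the third term proves the first claim.

**Bounding the hard part.** Lemma 3, the triangle inequality and Lemma 1 give

$$|\mu''|_{\rm hard}\le e^{C\ell^{1-b}}\big(s+\operatorname{sd}(\mu'\Lambda_Z)\big)\le e^{C\ell^{1-b}}\big(s+n^{-1/2}|\mu'|_{\rm soft}\big).$$

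Substitute the first claim. The resulting coefficient of $|\mu''|_{\rm hard}$ on the right is $n^{-1/2+o(1)}$, so that term can be absorbed. □

### F.2 Proof of Theorem 2

**Reducing to one ray of queries.** Let $r(x,w)=\mathbb E[(g-w^\top x)^2\mid x,w]$ at prompt length $n$, so that $\mathbb E_{\rm train}\,r=\mathcal E_{\rm train}$. For $|x_0|\le1$ and $i=1,2$, define

$$\omega_i(x_0)^2=\int_{|w|\le M}\int_{1/\ell}^{t_i}r(tx_0,w)\,dt\,\pi_{\rm train}(dw),\qquad t_1=2,\quad t_2=2\ell^{1/2-b}.$$

Let $x_0=x/\max(1,|x|)$ with $x$ standard Gaussian. The image of $dt\otimes\operatorname{law}(x_0)$ under $(t,x_0)\mapsto tx_0$ is supported in the ball of radius $t_i$. Its Lebesgue density is at most $\ell^C$, because the part $|x|\le1$ contributes at most $Ct_i\ell^d$ and the part $|x|>1$ at most $C\ell^{d-1}$. Comparing with the Gaussian density on that ball gives

$$\mathbb E\,\omega_1^2\le\ell^C\mathcal E_{\rm train},\qquad\mathbb E\,\omega_2^2\le e^{C\ell^{1-b}}\mathcal E_{\rm train}.\tag{13}$$

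Now fix $x_0$. The choices below depend on $x_0$, but the resulting bound involves only $\omega_1$ and $\omega_2$, so they need not be measurable.

**Separating the heads.** Taking $\Phi=1$ in (4) gives $\pi_{\rm train}(|w|\le M)\ge1/M$. By Markov's inequality, some $w_0$ with $|w_0|\le M$ satisfies

$$\int_{1/\ell}^{t_i}r(tx_0,w_0)\,dt\le3M\omega_i^2\qquad\text{for both }i=1,2.$$

Put $T=T_{w_0}$. Since $\sigma>0$, we have $\|T\|,\|T^{-1}\|\le C$.

Among the values $L=\ell^{3bj}$ with $0\le j\le H$, choose one for which no $|T^\top B_hx_0|$ lies in $(L,L\ell^{3b}]$. Then $1\le L\le\ell^{1/8}$. By averaging, choose

$$t_*\in[\ell^{1/2-b}/L,\ 2\ell^{1/2-b}/L],\qquad t'\in[1/\ell,\ 2/\ell]$$

with $r(t_*x_0,w_0)\le C\omega_2^2$ and $r(t'x_0,w_0)\le C\ell\omega_1^2$.

Let $\mu$ have nodes $t_*T^\top B_hx_0$ and coefficient vectors $T^\top v_h$. It splits as $\mu'+\mu''$ as in Lemma 4, with the nodes of $\mu'$ in the ball of radius $t_*L$. For every $t>0$,

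$$g(tx_0,Z)=t\,u^\top x_0+\frac{t_*}{t}\,\mu\Lambda_{\widehat Z},\qquad\widehat z_i=\frac{t}{t_*}T^{-1}z_i.\tag{14}$$

Under task $w$, the $\widehat z_i$ have covariance $\Sigma=(t/t_*)^2T^{-1}C_wT^{-\top}$.

Use (14) at $w=w_0$, with $t=t_*$ and $t=t'$. For $\rho=t'/t_*$, it gives $s\le C\omega_2$ and $s_\rho\le C\sqrt\ell\,\omega_1$. Since $\omega_1\le\omega_2$, Lemma 4 yields

$$|\mu''|_{\rm hard}\le e^{C\ell^{1-b}}\omega_2,\qquad|\mu'|_{\rm soft}\le\ell^C\sqrt n\,\omega_1+e^{C\ell^{1-b}}\omega_2.\tag{15}$$

**Approximating the output on every task.** Define

$$\Phi(w)=u^\top x_0+\sum_{h\text{ soft}}v_h^\top C_wB_hx_0-w^\top x_0.$$

By the formula for $C_w$, this has the form $\phi_0+\phi_1^\top w+\phi_2|w|^2$.

Let $t\ge1$, $w\in\mathbb R^d$ and $\kappa=t(1+|w|)$. Then $\|\Sigma\|,\|\Sigma^{-1}\|\le(\kappa\ell)^C$ and $\|\Sigma\|(t_*L)^2\le C\kappa^2\ell^{1/4}$. Apply Lemmas 1 and 2 to (14) at prompt length $m$, and use (15):

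$$\big\|g(tx_0,Z)-t\,w^\top x_0-t\Phi(w)\big\|_2\le(\kappa\log m)^C\Big[e^{C\ell^{1-b}}\omega_2+\sqrt n\,\omega_1\min\big\{1,\ m^{-1/2}e^{C\kappa^2\ell^{1/4}}\big\}\Big].\tag{16}$$

**Identifying $\Phi$ on the span.** For $m=n$, $t\in[1,2]$ and $|w|\le M$, inequality (16) implies

$$|\Phi(w)|\le r(tx_0,w)^{1/2}+e^{C\ell^{1-b}}\omega_2.$$

Square this, integrate over $t$ and $w$, and apply (4). We find that $|\phi_0|$, $|P_S\phi_1|$ and $|\phi_2|$ are at most $e^{C\ell^{1-b}}\omega_2$.

The sum over soft heads in $\Phi$ equals $\mu'(q^\top T^{-1}C_wT^{-\top}q)/(2t_*)$, so we also have $|\phi_1|\le1+C|\mu'|_{\rm soft}$. Thus, for all $w$,

$$|\Phi(w)|\le(1+|w|)^2e^{C\ell^{1-b}}\omega_2+\big(1+\ell^C\sqrt n\,\omega_1\big)|w-P_Sw|.\tag{17}$$

**Averaging over test prompts.** Write the query as $tx_0$ with $t=\max(1,|x|)$. Given $x_0$, either $t=1$, or $t$ has the law of $|x|$ conditioned on $|x|>1$. The test task is independent and sub-Gaussian. Hence $\mathbb E[e^{c\kappa}\mid x_0]\le C$.

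Combine (16) and (17), square, and take expectations using (13). There are four contributions.

- The terms with $\omega_2$ give at most $(\log m)^Ce^{C\ell^{1-b}}\mathcal E_{\rm train}$.
- The last term of (17) gives at most $C(1+n\ell^C\mathcal E_{\rm train})\,\mathbb E_{\rm test}|w-P_Sw|^2$.
- On $\mathcal T$, we have $\kappa^2\ell^{1/4}\le(\log m)^{11/12}$. The square of the $\omega_1$ term of (16) is then at most $(n/m)e^{C(\log m)^{11/12}}\omega_1^2\le e^{C\ell^{11/12}}\omega_1^2$. As $11/12\le1-b$, this is absorbed in the first contribution.
- Outside $\mathcal T$, we use $\mathbb E[(\kappa\log m)^C\mathbf 1_{\mathcal T^c}\mid x_0]\le e^{-c(\log m)^{1/3}}$. After decreasing $c$, the same term gives at most $n\,e^{-c(\log m)^{1/3}}\mathcal E_{\rm train}$.

Adding these proves both statements. □

### F.3 Proofs of Theorem 1 and Corollary 1

**A baseline model.** For a single head under task $w$, inequality (7) with $|\alpha|=1$ gives

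$$\|v^\top\nabla\Lambda_Z(q)-v^\top C_wq\|_2\le(v^\top C_wv)^{1/2}\,\ell^Cn^{-1/2}e^{Cq^\top C_wq}.\tag{18}$$

This also holds for $\sigma=0$. Let $g_0$ have $u=0$ and one active head, with $Bx=\delta(x,0)$ and $v=(0,1)/\delta$. Then $v^\top C_wBx=w^\top x$ and $q^\top C_wq=\delta^2|x|^2$.

For a small constant $\delta$, the square of (18) is integrable in $x$ and $w$. So $g_0$ has $\mathcal E_{\rm train}\le\ell^C/n$. The same bound, with a larger $C$, holds for all near-optimal weights.

**Verifying Assumption 1.** We show that (3) satisfies it uniformly in $\epsilon\in[0,1]$. The moment conditions are immediate. By the symmetry $w\mapsto-w$,

$$\mathbb E\big[\Phi^2\mathbf 1_{|w|\le1}\big]=\mathbb E\big[(\phi_0+\phi_2|w|^2)^2\mathbf 1_{|w|\le1}\big]+\mathbb E\big[(\phi_1^\top w)^2\mathbf 1_{|w|\le1}\big].$$

The first form is positive definite in $(\phi_0,\phi_2)$, because $|w|$ is not almost surely constant on $\{|w|\le1\}$. It is continuous in $\epsilon$, hence uniformly positive definite.

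For the second, write each component as $(\Sigma_k+\epsilon I)^{1/2}\xi$ and restrict the standard Gaussian $\xi$ to a small centered ball. This gives a lower bound $c\sum_k\gamma_k\phi_1^\top\Sigma_k\phi_1\ge c'|P_S\phi_1|^2$, with constants depending on the mixture. So (4) holds.

In Corollary 1, a nonzero $\Phi$ with $\phi_1\in S$ cannot vanish at all training points, since its zero set in $S$ lies in a sphere or an affine hyperplane. This gives (4) for large $M$.

**Conclusion.** Apply Theorem 2 with $\mathcal E_{\rm train}\le\ell^C/n$. Its last term is at most $\ell^Cd\epsilon$ for (3), and is zero in Corollary 1. If $\log m\le n^c$ with $c$ small, the other terms are at most $n^{-1/2}+\ell^Ce^{-c\ell^{1/3}}$. Decreasing $c$ completes both proofs. □

### F.4 Proofs of Propositions 1 and 2

Each construction adds terms to $g_0$. Let $e,e'$ be the first columns of $U_s,U_{s,\perp}$.

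*Proof of Proposition 1.* For $s\in\{\pm1\}^2$, put $p_s=(s_1e+s_2e',1)$. Add a head with $B=Np_se^\top$ and $v=s_1s_2p_s$. Let $\xi=\operatorname{sign}(e^\top x)$. As $N\to\infty$, its output converges to $s_1s_2\,\xi\max_i\xi\,p_s^\top z_i$. By dominated convergence, this holds in $L^2$ under both task distributions.

Given $x$ and $w$, the variables $\xi\,p_s^\top z_i$ are independent centered Gaussians with standard deviation

$$f_s(w)=\big(|w|^2+2+\sigma^2+2s_1e^\top w+2s_2e'^\top w\big)^{1/2}.$$

The maximum of $n$ independent standard Gaussians has mean $a_n\asymp\sqrt\ell$ and variance at most $C/\ell$ [18]. For large $N$, the four heads therefore add

$$\xi a_n\sum_ss_1s_2f_s(w),$$

up to an error of $L^2$ norm at most $C/\sqrt\ell$.

The sum vanishes if $e^\top w=0$ or $e'^\top w=0$, which covers every training task. Otherwise it is a mixed second difference of the strictly concave square root, so it is nonzero. This is the case for almost every test task, and both bounds follow. □

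*Proof of Proposition 2.* (a) Let $e$ be any unit vector. Add a head with $Bx=\delta(e^\top x)(0,1)$ and $v=(\phi_1,\phi_2)/\delta$, and set $u=(\phi_0-\phi_2\sigma^2)e$. For small $\delta$, (18) shows that this adds $\Phi(w)\,e^\top x$ up to an $L^2$ error of $\ell^C/\sqrt n$, both on the training support and at $w_*$.

(b) Add two heads with $B_\pm x=(e^\top x)\big(N(-w_*,1)\pm(e,0)\big)$ and $v_\pm=\pm A(e,0)$. Their scores are

$$(e^\top x)\big(N(w-w_*)^\top x_i\pm e^\top x_i\big).$$

For $w\ne w_*$, both select the same token as $N\to\infty$, so their sum tends to zero in training $L^2$. At $w_*$, their sum is $A$ times a nonzero random variable that does not depend on $N$. Choose $A$ large and then $N$ large.

(c) Add a head with $Bx=N^2(e^\top x)(e,0)$ and $v=(e,0)/N$. At length $n$, its $L^2$ norm is $O(\sqrt\ell/N)$. As $m\to\infty$, the prediction error converges almost surely to $Ne^\top x$. Apply Fatou's lemma and take $N$ large.

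(d) By (18), two heads $h,h'$ can estimate $(e^\top w)(e^\top x)$ and $(e'^\top w)(e'^\top x)$ with $L^2$ error $\ell^C/\sqrt n$. Use four ReLU units to add $|h+h'|-|h-h'|$ to the prediction. This function is Lipschitz and has absolute value $2\min(|h|,|h'|)$. Its limit vanishes on training tasks and is almost surely nonzero at test time. □

### F.5 Auxiliary Results

**Lemma 5 (Two Tokens Determine the Dual Norm).** *Let $\nu$ be a linear combination of values and first derivatives at no more than $H$ points of $\mathbb H$ in the unit ball. For $(s,y)\in\mathbb R\times\mathbb R^d$, put*

$$\zeta_{s,y}(a,\tau)=\tau\log\big(1+e^{(s+a^\top y)/\tau}\big),\qquad\Psi(s,y)=\nu\zeta_{s,y},\qquad V=\big(\nu(1),\nu(a_1),\dots,\nu(a_d)\big).$$

*There are a centered cube $Q\subset\mathbb R^D$ and a constant $C$, depending only on $d$ and $H$, such that for every $\Psi_0\in\mathbb R$,*

$$\|\nu\|_*\le C\big(|V|+\|\Psi-\Psi_0\|_{L^2(Q)}\big).$$

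*Proof.* For $0<\lambda\le2$ and $|\bar a|\le1$, write

$$F^{\lambda,\bar a}(a,\tau)=\lambda^{3/2}F\big((a-\bar a)/\lambda,\ \tau/\lambda\big).$$

This operation preserves $[F]$. An *atom* is a function $(\chi P)^{\lambda,\bar a}$, where $P$ is a polynomial in $(a,\tau^2)$ of degree at most $2H$ with $\|P\|\le C$.

**Step 1: Decomposing into atoms.** Let $\|F\|_X\le1$. We show that $F$ is matched at the nodes by an affine function of $a$ with bounded coefficients, plus at most $C$ atoms.

Integrate $|\nabla^2F|\le C\tau^{-1/2}$ along a path that rises by $|p-p'|$, crosses over, and descends. This gives

$$|\nabla F(p)-\nabla F(p')|\le C|p-p'|^{1/2}.$$

So $F$ extends as a $C^1$ function to $\tau=0$, where $\partial_\tau F=0$. In particular, $\|\nu\|_*<\infty$. Let $F_{\bar a}$ be $F$ minus its first-order Taylor polynomial at $(\bar a,0)$. That polynomial is affine in $a$ with bounded coefficients.

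Let $E$ be a nonempty set of nodes, let $\bar a$ be the $a$-coordinate of one of them, and put $\lambda=\max_{p\in E}|p-(\bar a,0)|$. We prove by induction on $|E|$ that $F_{\bar a}$ is matched on $E$ by at most $C$ atoms, all supported within distance $2\lambda$ of $(\bar a,0)$.

Rescale so that $\bar a=0$ and $\lambda=1$. Then $F_0$ and its gradient are bounded on the unit ball. By pigeonhole, choose $\rho\in[c,10^{-2}]$ so that no height $\tau$ of a node of $E$, and no distance between two of them, lies in $(\rho,100\rho]$.

The nodes of height at most $\rho$ split into classes $E_j$ of diameter at most $\rho$, at mutual distance above $100\rho$. Let $\bar a_j$ be the $a$-coordinate of a node of $E_j$. Then $E_j$ lies within $2\rho$ of $(\bar a_j,0)$. Each $E_j$ is a proper subset of $E$, since otherwise $\lambda\le2\rho$. In particular, there are no classes when $|E|=1$.

Define

$$G(p)=\Big(1-\chi\Big(\frac{\tau}{10\rho}\Big)\Big)F_0(p)+\sum_j\chi\Big(\frac{p-(\bar a_j,0)}{4\rho}\Big)\,(F_0-F_{\bar a_j})(p).$$

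Each $F_0-F_{\bar a_j}$ is affine in $a$ with bounded coefficients. So $G$ has bounded $C^{2H}$ norm as a function of $(a,\tau^2)$ on $\{|a|^2+\tau^2\le1\}$, a set that is convex in these variables. Kergin interpolation gives one atom that matches $G$ on $E$.

The function $G$ matches $F_0$ at the nodes of height above $100\rho$, and matches $F_0-F_{\bar a_j}$ on $E_j$. Add the atoms that the induction hypothesis gives for $F_{\bar a_j}$ on $E_j$. They are supported within $4\rho$ of $(\bar a_j,0)$, so they vanish near the other nodes of $E$ and stay within the ball of radius $2$. This completes the induction.

**Step 2: Superposing the functions $\zeta_{s,y}$.** Let $k(t)=\pi t/\sinh(\pi t)$, the characteristic function of the logistic density. For $\psi_1\in C_c^\infty(0,\infty)$ and $\psi_2\in C_c^\infty(\mathbb R^d)$, set

$$\Xi(s,y)=\partial_s^2\int\psi_1(\omega)\,\omega^d\,\psi_2(\omega y)\,e^{-i\omega s}\,d\omega.$$

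This function is compactly supported in $y$, decays rapidly in $s$, and has integral zero. Integrate by parts twice in $s$ and substitute $\xi=\omega y$ to get

$$W:=\iint \Xi(s,y)\,\zeta_{s,y}\,ds\,dy=\int\psi_1(\omega)k(\omega\tau)\,d\omega\ \int\psi_2(\xi)e^{ia^\top\xi}\,d\xi.\tag{19}$$

Let $\mathcal V$ consist of the real parts of finite sums of such $W$. Its elements are Schwartz functions on $\mathbb R^D$ that are even in $\tau$.

On any centered ball, the $C^{2H}$ closure of $\mathcal V$ contains the real and imaginary parts of $k(\omega\tau)e^{ia^\top\xi}$. The even Taylor coefficients of $k$ are $(2-2^{2j})\mathrm B_{2j}\pi^{2j}/(2j)!$, where $\mathrm B_{2j}$ are the Bernoulli numbers, so none of them vanishes. Expanding at $\omega=0$ and $\xi=0$ shows that the closure contains all polynomials in $(a,\tau^2)$. It therefore contains every smooth function that is even in $\tau$.

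**Step 3: Approximating an atom at the nodes.** Fix $\varepsilon>0$ and $U=\chi P$, with $P$ one of the finitely many monomials allowed in an atom. Put

$$\mathsf N(F)=[F]+\sup_{\mathbb H}(|F|+|\nabla F|),$$

so that $\|F^{\lambda,\bar a}\|_X\le C\,\mathsf N(F)$. This norm is continuous on Schwartz functions that are even in $\tau$.

Start from $T_0=2$. For $i=0,\dots,H$, use Step 2 to choose $W_i\in\mathcal V$, and then choose $T_{i+1}\ge4T_i$, so that

$$\mathsf N\big(\chi(\cdot/T_i)(W_i-U)\big)\le\varepsilon,\qquad\mathsf N\big((1-\chi(2\,\cdot/T_{i+1}))W_i\big)\le\varepsilon.$$

These choices do not depend on $\nu$, $\lambda$ or $\bar a$.

Given $\lambda$ and $\bar a$, one of the $H+1$ shells $T_i<|p|<T_{i+1}$ contains no rescaled node. For this $i$, the function $W_i-U$ matches the sum of the two functions above at every rescaled node. Hence

$$|\nu U^{\lambda,\bar a}|\le|\nu W_i^{\lambda,\bar a}|+C\varepsilon\|\nu\|_*.\tag{20}$$

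**Step 4: Restricting to a cube.** Let $\Xi$ represent $W_i$ as in (19). A change of variables gives

$$\nu W_i^{\lambda,\bar a}=\iint\Xi_\lambda\,(\Psi-\Psi_0)\,ds\,dy,\qquad\Xi_\lambda(s,y)=\lambda^{-1/2}\,\Xi\big((s+\bar a^\top y)/\lambda,\ y\big).$$

We have $\|\Xi_\lambda\|_{L^2}=\|\Xi\|_{L^2}\le C_\varepsilon$, and $\Xi_\lambda$ is supported in $|y|\le r_\varepsilon$ for some $r_\varepsilon\ge1$. For $|s|\ge2r_\varepsilon+1$ and $|y|\le r_\varepsilon$,

$$|\Xi_\lambda(s,y)|\le C_\varepsilon|s|^{-4},\qquad|\Psi(s,y)|\le C_\varepsilon|s|\,\|\nu\|_*.$$

The first bound follows from the decay of $\Xi$ and $\lambda\le2$. For the second, note that $s+a^\top y$ has constant sign and modulus at least $1$ on the support of $\chi$. There, $\zeta_{s,y}$ is an affine function of $a$ plus $\tau\log(1+e^{-|s+a^\top y|/\tau})$, whose derivatives are $O_\varepsilon(\tau)$. So $\|\chi\zeta_{s,y}\|_X\le C_\varepsilon|s|$.

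Let $Q=[-A,A]^D$ with $A\ge2r_\varepsilon+2$. Averaging over $A-1\le s\le A$, $|y|\le1$ shows that

$$|\Psi_0|\le C\|\Psi-\Psi_0\|_{L^2(Q)}+C_\varepsilon A\|\nu\|_*.$$

Use the Cauchy–Schwarz inequality on $Q$ and the bounds above outside $Q$. This gives

$$|\nu W_i^{\lambda,\bar a}|\le C_\varepsilon\|\Psi-\Psi_0\|_{L^2(Q)}+C_\varepsilon A^{-2}\|\nu\|_*.$$

Choose $A$ so that $C_\varepsilon A^{-2}\le\varepsilon$. Combining this with (20) and Step 1, and taking the supremum over $F$, we obtain

$$\|\nu\|_*\le C|V|+C_\varepsilon\|\Psi-\Psi_0\|_{L^2(Q)}+C\varepsilon\|\nu\|_*.$$

The constant $C$ does not depend on $\varepsilon$, so taking $\varepsilon=1/(2C)$ completes the proof. □
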